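\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\II}{\mathbb I}
\newcommand{\Env}{\mathcal E}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hG}{\widehat G}
\newcommand{\hI}{\widehat I}

\title{Near-Optimal Dominant Arm Identification\\ with Multilevel Envelope Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dominance score of Sim and Kim evaluates each of $K$ arms against the lower envelope of all $K$ reward distribution functions. Their main theorem asserts that the arm with the highest score can be found with $\widetilde O(\sum_a\Delta_a^{-2})$ pulls, where $\Delta_a$ is the score gap of arm $a$. We show that no algorithm has this guarantee, since poor arms can shape the envelope. We then identify the missing term, an explicit \emph{envelope complexity}. We give an algorithm that attains the resulting bound for arbitrary reward distributions, and a lower bound that matches it up to logarithmic factors for every attainable value of the parameters in the bound. The algorithm compares two arms through a signed measure of small variation, and corrects a shared estimate of the envelope by multilevel Monte Carlo. On well-conditioned instances, including the Gaussian and lower-bound families of Sim and Kim, it is strictly better than their stated rate. With one close competitor at gap $\Delta$ and a linear margin condition, the optimal cost at fixed confidence is $\widetilde\Theta(\Delta^{-2}+K\Delta^{-4/3})$.
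\end{abstract}

\section{Introduction}

When reward distributions cross, an arm can owe its high mean to a few large outcomes. To favor arms whose typical rewards are competitive, \citet{sim} introduced the dominance score
\[
D_a=\int G\,dP_a,\qquad G(x)=\min_{k\in[K]}F_k(x),
\]
where $P_k$ is the reward law of arm $k$ and $F_k$ is its cumulative distribution function (CDF). Let $\star$ be the arm with the highest score, $\Delta_a=D_\star-D_a$, and $H=\sum_{a\ne\star}\Delta_a^{-2}$. Their main result (Theorem~10) states that an elimination algorithm finds $\star$, with probability $1-21\delta$, within
\begin{equation}\label{eq:claim}
O\Big(K\log\frac K\delta+H\log\frac{KH}{\delta}\Big)
\end{equation}
pulls. This would make the problem about as easy as finding the largest mean.

However, an arm that has been ruled out still enters every score through $G$. Suppose that the two leading arms have gap $\Delta$, and that one of them puts much more mass near a point $x$. The difference of their scores then contains a constant multiple of $G(x)$. If many poor arms have $F_k(x)$ within $O(\Delta)$ of $G(x)$, a small change in any one of them can reverse the order of the leaders. Each of these arms must be pulled about $\Delta^{-2}$ times, whatever its own gap.

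Pulling every arm $\widetilde O(\Delta^{-2})$ times always suffices, but it is wasteful for two reasons. (i) An error in $G$ matters only where the leading laws differ. (ii) When different arms are close to the envelope in different regions, it is enough to examine a random sample of the regions. We quantify both effects and show that together they determine the optimal cost.

The paper establishes the following results.
\begin{itemize}
\item No algorithm satisfies \eqref{eq:claim}. Some instances with $H=O(K)$ require $\Omega(K^2)$ pulls (Theorem~\ref{thm:counter}).
\item We define the envelope complexity $\Env$ (Definition~\ref{def:env}) and give an algorithm whose expected cost is $H\log(1/\delta)+\Env$ on every instance, up to logarithmic factors that do not involve $\delta$ (Theorem~\ref{thm:main}). On well-conditioned instances it attains \eqref{eq:claim} with the factor $\log(KH/\delta)$ of arm $a$ reduced to $\log(1/\delta)+\log\log(e/\Delta_a)$.
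\item We prove a lower bound that matches up to logarithmic factors for every attainable value of the parameters that define $H$ and $\Env$ (Theorem~\ref{thm:lower}).
\item Under a margin condition with one close competitor, we obtain the optimal rate in closed form at every confidence level (Corollary~\ref{cor:margin}).
\end{itemize}

\section{Related Work}

For the mean criterion, the cost of identification is governed by $H$ \citep{evendar,karnin13,kaufmann}. The finer gap-entropy conjecture was recently resolved by \citet{aronow} and \citet{yao}. In that problem the value of an arm depends only on its own law. A recent preprint on the probability of winning against all other arms \citep{winner} observes that eliminated arms can remain informative. That criterion uses the product of the CDFs, whereas ours uses their minimum.

The closest work is that of \citet{sim}. The criterion is theirs, and we reuse their lower bound of order $H\log(1/\delta)$. Their upper bound rests on their Corollary~7, which asserts that every CDF is estimated at rate $\widetilde O(t^{-1/2})$ after $t$ rounds, even if its arm is pulled only logarithmically often. The underlying proof treats a pseudo-action as agreeing with the pulled arm with probability $1/2$. The pseudo-action is in fact redrawn until the two agree, so the importance weights are not centered. Our counterexample does not depend on this diagnosis.

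Our method uses several known ideas. Multilevel Monte Carlo \citep{giles} was applied to expected maxima of conditional means by \citet{goda}, and was combined with adaptive inner sampling by \citet{haji}. Here the inner sampling is successive elimination \citep{evendar}, and the issue is how to share samples between points so as to obtain the optimal dependence on $K$. Minimizing variation inside a uniform band is the taut-string principle \citep{davies}. Separating nomination from verification is due to \citet{karnin16}, and knockout tournaments are a standard tool for noisy comparisons \citep{falahatgar}. Our hard instances compose an approximate majority with a search problem, in the spirit of query-complexity composition theorems \citep{bendavid}. We prove the required inequality directly.

\section{Problem Formulation}

An instance $\nu=(P_1,\dots,P_K)$ consists of $K\ge2$ arbitrary laws on $\RR$ with a unique dominant arm $\star$. We put $F_k(x)=P_k((-\infty,x])$. Each pull of arm $k$ gives an independent draw from $P_k$. An algorithm stops after $\tau$ pulls and returns an arm $\hat a$. It is \emph{$\delta$-correct} if $\PP_\nu(\tau<\infty,\hat a=\star)\ge1-\delta$ on every instance. Throughout,
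\[
0<\delta\le\frac1{100},\qquad L=\log\frac1\delta,\qquad
\Delta_{\min}=\min_{a\ne\star}\Delta_a,\qquad \Lambda=\log\frac{eK}{\Delta_{\min}}.
\]
The letters $c$ and $C$ denote positive absolute constants that may change from line to line. For a signed measure $\sigma$, let $\|\sigma\|_1=|\sigma|(\RR)$ and $\|\sigma\|_\KS=\sup_x|\sigma((-\infty,x])|$.

Let $g_k=F_k-G\ge0$ be the distance of arm $k$ from the envelope. For $u\in(0,1]$, the quantity
\[
m_u(x)=\sum_{k=1}^K\frac{u}{u+g_k(x)}
\]
is a soft count of the arms within $u$ of the envelope at $x$.

\begin{definition}[Envelope Complexity]\label{def:env}
For $a\ne\star$ and $u\in(0,1]$, let $\mu_a=P_\star-P_a$ and
\[
\kappa_a=\frac{\|\mu_a\|_1}{2\Delta_a},\qquad
M_a(u)=\frac{\int m_u\,d|\mu_a|}{\|\mu_a\|_1},\qquad
V_a(u)=\kappa_a^2\,M_a\big(u\vee\kappa_a^{-1}\big).
\]
The \emph{condition number} of $\nu$ is $\kappa=\max_{a\neq\star}\kappa_a$. Its \emph{envelope complexity} is
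\[
\Env=\inf_{0<\epsilon\le1}\Big\{\frac K{\epsilon^2}+L\sum_{a\ne\star:\ L\kappa_a^2>\epsilon^{-2}}V_a(\epsilon)\Big\}.
\]
\end{definition}

Thus $\kappa_a$ is a total variation distance divided by a score gap. Knowing $G$ to accuracy of order $1/\kappa_a$ suffices to compare $\star$ with $a$. The first term of $\Env$ pays for $\epsilon^{-2}$ shared pulls of every arm. The second pays for the comparisons that these pulls cannot certify.

\begin{lemma}[Basic Properties]\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(i)] If $\sigma(\RR)=0$, then $|\int G\,d\sigma|\le\|\sigma\|_\KS\le\|\sigma\|_1/2$. Hence $1\le\kappa_a\le1/\Delta_a$.
\item[(ii)] $M_a(u)$ is nondecreasing, $M_a(u)/u$ is nonincreasing, and $\max\{1,Ku/2\}\le M_a(u)\le K$.
\item[(iii)] $s^2M_a(u\vee s^{-1})$ is nondecreasing in $s\ge1$. It is at most $A^2V_a(u)$ if $A\ge1$ and $s\le A\kappa_a$.
\item[(iv)] $V_a(u)\ge K/2$ and $KL/2\le\Env\le K\kappa^2L$.
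\end{enumerate}
\end{lemma}

\begin{proof}
The function $G$ is a CDF, so Fubini's theorem gives $\int G\,d\sigma=-\int\sigma((-\infty,z))\,dG(z)$. This proves (i). Part (ii) holds pointwise for $m_u(x)$, because $g_k(x)\in[0,1]$ and some $g_k(x)$ is zero. By (ii), $sM_a(u\vee s^{-1})$ is nondecreasing in $s$, which gives (iii). Also $V_a(u)\ge\kappa_aK/2$. If $\epsilon^{-2}\ge L$, the first term of $\Env$ is at least $KL$. Otherwise every suboptimal arm is in the sum. Finally, $\epsilon=1/(\kappa\sqrt L)$ makes the sum empty.
\end{proof}

We say that an algorithm \emph{needs $T$ pulls} on $\nu$ if $\PP_\nu(\tau\le T,\hat a=\star)<3/4$. For a $\delta$-correct algorithm this implies $\PP_\nu(\tau>T)>1/5$, and so $\EE_\nu\tau\ge T/5$.

\begin{theorem}[The Gaps Do Not Determine the Sample Complexity]\label{thm:counter}
For $K\ge4$ and $0<\Delta\le1/2560$, there is an instance with continuous rewards, one gap equal to $\Delta$ and all other gaps at least $1/5$, on which every $\delta$-correct algorithm needs $cKL/\Delta^2$ pulls.
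\end{theorem}

Take $\Delta=K^{-1/2}$, so that $H\le26K$. With confidence parameter $1/2100$, the guarantee \eqref{eq:claim} would give a $0.01$-correct algorithm that stops within $O(K\log K)$ pulls with probability $0.99$. Theorem~\ref{thm:counter} requires $cK^2$ pulls. Hence Theorem~10 of \citet{sim} is false, and no change of algorithm can restore it.

The next theorem shows that $\Env$ is the term to add. Primes mark the quantities of a second instance $\nu'$.

\begin{theorem}[Sample Complexity Lower Bound]\label{thm:lower}
There are absolute constants $c>0$ and $C_1\ge1$ with the following property. Let $\nu$ be any instance with $K\ge8$. Let $h$ be the least positive integer such that at most $h$ arms have $\kappa_a^2>h$. Let $\mathcal C(\nu)$ be the class of $K$-armed instances $\nu'$ that have the same dominant arm and satisfy
\[
\Delta_a'\ge\Delta_a/C_1,\qquad \kappa_a'\le C_1\kappa_a,\qquad V_a'(u)\le C_1\log K\cdot V_a(u)
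\]
for all $a\ne\star$ and $u\in(0,1]$. Then every $\delta$-correct algorithm needs
\[
c\Big(HL+\frac{\Env}{\Lambda^3\min\{L,h\}}\Big)
\]
pulls on some instance in $\mathcal C(\nu)$.
\end{theorem}

Every $\nu'\in\mathcal C(\nu)$ has $H'\le CH$, $\Lambda'\le C\Lambda$ and $\Env'\le C\Env\log K$. For the last inequality, replace $\epsilon$ by $\epsilon/C_1$ in Definition~\ref{def:env}. So the upper bound of Theorem~\ref{thm:main} holds uniformly over the class, and the two theorems determine its minimax cost up to logarithmic factors.

\section{Proposed Estimation Procedure}

We first estimate the envelope from a pilot sample shared by all comparisons. We then correct integrals of this estimate with fresh pulls. The correction gives a valid lower confidence bound whatever the pilot is, so the pilot needs to be accurate only with constant probability. Finally, we turn the corrected integrals into a sequential comparison of two arms.

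\subsection{Pilot Estimation}

A \emph{pilot} of size $n$ and level $\gamma\le1/50$ pulls each arm $n$ times. Let $\widehat F_k$ be the empirical CDFs, and define $\hG$, $\widehat g_k$ and $\widehat m_u$ from them. Put
\[
\rho=\sqrt{\frac{\log(2K/\gamma)}{2n}},\qquad
\epsilon_n=1\wedge\sqrt{\frac{\log(100K)}{2n}}\ \le\rho .
\]
The pilot is \emph{safe} if $\max_k\|\widehat F_k-F_k\|_\infty\le\rho$, and \emph{accurate} if this maximum is at most $\epsilon_n$. The same bounds then hold for $\|\hG-G\|_\infty$. By Lemma~\ref{lem:dkw}, a pilot is safe with probability at least $1-\gamma$ and accurate with probability at least $49/50$. An accurate pilot has $|\widehat g_k-g_k|\le2\epsilon_n$, and therefore
\begin{equation}\label{eq:mhat}
m_u/3\le\widehat m_u\le3m_u\qquad\text{for all }u\ge\epsilon_n .
\end{equation}

\subsection{Multilevel Correction}

Fix a pilot, an accuracy $\eta>0$, a level $\gamma'\le1/e$, and $s=2^\ell$ with an integer $\ell\ge1$. Let $\sigma$ be a finitely supported signed measure with $\|\sigma\|_1\le s\eta$. We estimate $\int G\,d\sigma$. Put
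\[
u_i=2^{-i},\qquad v=\epsilon_n\vee s^{-1},\qquad\theta=\frac1{s\ell}.
\]

A \emph{probe at $x$} starts with $S_1=[K]$. In step $i\le\ell$, it pulls each arm of $S_i$ afresh $\lceil u_i^{-2}\log(2K\ell s^2)\rceil$ times and records the fraction $f_{k,i}$ of rewards that are at most $x$. It then sets
\[
Y_i=\min_{k\in S_i}f_{k,i},\qquad S_{i+1}=\{k\in S_i:f_{k,i}\le Y_i+2u_i\}.
\]
Let $Z_0=\hG(x)$, and let $Z_i$ be the point of $[Y_i-2u_i,Y_i+2u_i]$ closest to $\hG(x)$.

A \emph{level-$i$ draw} $\xi_i$ is generated as follows. Choose the point $x$ with probability $|\sigma(\{x\})|/(s\eta)$ and run a probe at $x$ for $i$ steps. Clip $Z_i-Z_{i-1}$ to $[-9u_i,9u_i]$ and multiply by the sign of $\sigma(\{x\})$. With the remaining probability $1-\|\sigma\|_1/(s\eta)$, set $\xi_i=0$ and pull nothing. Define
\[
\lambda_i=\begin{cases}1/(18u_i)&\text{if }u_i>v,\\ \theta/(81u_i^2)&\text{if }u_i\le v,\end{cases}
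\qquad
N_i=\Big\lceil\frac{\log(\ell/\gamma')}{\lambda_i\theta}\Big\rceil .
\]
From independent draws $\xi_{i,t}$ we form
\begin{equation}\label{eq:est}
\hI=\int\hG\,d\sigma+s\eta\sum_{i=1}^{\ell}\frac1{N_i}\sum_{t=1}^{N_i}\big(\xi_{i,t}-\lambda_i\xi_{i,t}^2\big).
\end{equation}

\begin{theorem}[Error Bound for the Corrected Estimator]\label{thm:est}
Conditionally on the pilot, the following hold.
\begin{enumerate}
\item[(i)] $\hI\le\int G\,d\sigma+9\eta$ with probability at least $1-\gamma'$.
\item[(ii)] If the pilot is accurate, $\hI\ge\int G\,d\sigma-19\eta$ with probability at least $1-\gamma'$.
\item[(iii)] The expected number of pulls is at most $C\ell^3\log(Ks)\log(\ell/\gamma')\,\dfrac s\eta\displaystyle\int m_v\,d|\sigma|$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:est}. When the pilot is accurate, draws at the levels $u_i>v$ are nearly always zero. Few draws are then needed at these levels, where many arms are still in the probe.

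\subsection{Dominance Score Comparison}

A \emph{duel} $(b,a)$ at level $\gamma'\le1/50$ tries to certify that $D_b>D_a$. It runs in rounds $r=1,2,\dots$, with $\eta=2^{-r}$ and $\gamma_r=\gamma'/(4r^2)$.

In round $r$, both arms are pulled afresh $\lceil2\eta^{-2}\log(4/\gamma_r)\rceil$ times. Let $\widehat\mu$ be the empirical law of $b$ minus that of $a$. The \emph{grid} consists of these rewards, the pilot rewards, and one point below all of them. A signed measure $\sigma$ on the grid is \emph{admissible} if $\sigma(\RR)=0$ and $\|\sigma-\widehat\mu\|_\KS\le\eta$. The round continues with two tests.
\begin{enumerate}
\item Let $\sigma$ be an admissible measure of least norm $\|\sigma\|_1$. Certify and stop if $\int\hG\,d\sigma-\rho\|\sigma\|_1>2\eta$.
\item If $\rho\|\sigma\|_1\le\eta$, end the round. Otherwise choose $s\in\{2,4,\dots,2^{r+1}\}$ and an admissible $\sigma'$ with $\|\sigma'\|_1\le s\eta$ so as to minimize $s\int\widehat m_{\epsilon_n\vee1/s}\,d|\sigma'|$. Compute \eqref{eq:est} for $\sigma'$ at level $\gamma_r$. Certify and stop if $\hI>11\eta$.
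\end{enumerate}
A \emph{light} duel uses only the first test, and a \emph{full} duel uses both. For fixed $s$, each minimization is a linear program, and ties are broken lexicographically. The pair $(2^{r+1},\widehat\mu)$ is always feasible. The minimization is needed because $\|\widehat\mu\|_1=2$ for continuous rewards, however close the two laws are.

\begin{theorem}[Guarantees for Duels]\label{thm:duel}
Conditionally on a safe pilot, the following hold.
\begin{enumerate}
\item[(i)] If $D_b\le D_a$, a duel $(b,a)$ ever certifies with probability at most $\gamma'$.
\item[(ii)] If $8\rho\kappa_a\le1$, the light duel $(\star,a)$ certifies almost surely. Its expected number of pulls is at most $C\Delta_a^{-2}\log\big(\log(e/\Delta_a)/\gamma'\big)$.
\item[(iii)] If the pilot is accurate, the full duel $(\star,a)$ certifies on an event $E_a$ of probability at least $1-\gamma'$. Its number of pulls $N$ satisfies
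\[
\EE[N\,\II(E_a)]\le c_a:=C\log\frac\Lambda{\gamma'}\,\Big(\Delta_a^{-2}+\Lambda^5V_a(\epsilon_n)\,\II(128\rho\kappa_a>1)\Big).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:duel}.

\section{Proposed Algorithm}

Multilevel Envelope Duels (\texttt{MLED}, Algorithm~\ref{alg}) works in independent stages with doubling budgets. Each stage nominates an arm in two ways and tries to verify the nominee against every other arm. The first way treats $\hG$ as exact and suits well-conditioned instances. The second is a knockout tournament. Its matches are capped, so duels between suboptimal arms need no analysis. The algorithm receives only $K$ and $\delta$.

\begin{algorithm}[ht]
\caption{Multilevel Envelope Duels (\texttt{MLED})}\label{alg}
\begin{algorithmic}[1]
\FOR{$j=1,2,\dots$}
\STATE Set $n=2^j$, $B=Kn$ and $\gamma=\delta/(8j^2)$. Draw a fresh pilot of size $n$ and level $\gamma$.
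\STATE Run the algorithm of Lemma~\ref{lem:kks} for at most $B$ pulls, replacing each reward $x$ by $\hG(x)$.
\STATE If it outputs an arm $b$, run the light duels $(b,a)$, $a\ne b$, at level $\gamma$ for at most $B$ pulls in total. \textbf{Return} $b$ if all of them certify.
\STATE Set $\mathcal A=[K]$ and $R=\lceil\log_2K\rceil$.
\WHILE{$q:=|\mathcal A|\ge2$}
\STATE Order $\mathcal A$ uniformly at random and pair consecutive arms. An unpaired arm stays.
\STATE For each pair $(b,a)$, run the full duel at level $\gamma/K$ for at most $B/(qR)$ pulls. Remove $a$ from $\mathcal A$ if the duel certifies, and remove $b$ otherwise.
\ENDWHILE
\STATE For the remaining arm $b$, run fresh full duels $(b,a)$, $a\ne b$, at level $\gamma/K$ for at most $B$ pulls in total. \textbf{Return} $b$ if all of them certify.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sample Complexity Upper Bound]\label{thm:main}
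\texttt{MLED} is $\delta$-correct. On every instance, $\EE_\nu\tau\le C\min\{T_1,T_2\}$, where
\[
T_1=\sum_{a\ne\star}\frac1{\Delta_a^2}\log\frac{\log(e/\Delta_a)}\delta+K\kappa^2\log\frac{K\log(e\kappa)}\delta,
\qquad
T_2=\Lambda^3HL+\Lambda^8\Env .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The bound $T_2$ matches Theorem~\ref{thm:lower} within a factor $\Lambda^{O(1)}\min\{L,h\}$. This factor is a power of $\Lambda$ whenever $\delta\ge(\Delta_{\min}/K)^{O(1)}$. It is also a power of $\Lambda$, for every $\delta$, when all but a bounded number of the $\kappa_a$ are bounded.

\section{Examples}

\paragraph{Gaussian Bandit Setting.}
Let the arms be Gaussian with unit variance, and let the mean of arm $a$ be $d$ below the largest mean. Then $G=F_\star$, $\Delta_a=\Phi(d/\sqrt2)-1/2$ and $\|\mu_a\|_1/2=2\Phi(d/2)-1$, so $\kappa\le2$. The uniform mixtures in the lower bound of \citet{sim} have $\kappa=2$ (Appendix~\ref{app:lower}). In both families, Theorem~\ref{thm:main} gives
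\[
\EE_\nu\tau=O\Big(K\log\frac K\delta+\sum_{a\ne\star}\frac1{\Delta_a^2}\log\frac{\log(e/\Delta_a)}\delta\Big).
\]
Compared with \eqref{eq:claim}, the term $\log(KH)$ becomes an iterated logarithm of the arm's own gap.

\paragraph{Crossing Distributions with a Margin.}
Let $\chi_u(x)=\#\{k:g_k(x)\le u\}$ and $\alpha\in[0,1]$. We say that arm $a$ has \emph{margin $\alpha$} if
\[
\frac{\int\chi_u\,d|\mu_a|}{\|\mu_a\|_1}\le400\,(1+Ku^\alpha)\qquad\text{for all }u\in(0,1].
\]
This is an analogue of the margin condition for bandits with covariates \citep{perchet}. It imposes nothing when $\alpha=0$.

\begin{corollary}[Rates under a Margin Condition]\label{cor:margin}
\leavevmode
\begin{enumerate}
\item[(i)] Let $K\ge8$ and $0<\Delta\le c_0:=1/51200$. Consider the instances in which at most one suboptimal arm has gap below $1/5$, and that arm has gap at least $\Delta$ and margin $\alpha$. Up to factors $\log^{O(1)}(K/\Delta)$, uniformly in $\delta$, the minimax expected cost of $\delta$-correct algorithms over these instances is
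\[
\frac L{\Delta^2}+K\Big(\frac L{\Delta^2}\Big)^{2/(2+\alpha)}+\frac{KL}{\Delta^{2-\alpha}},
\]
and \texttt{MLED} attains it.
\item[(ii)] If all suboptimal arms have margin $\alpha$, then \texttt{MLED} has $\EE_\nu\tau\le C\Lambda^9L\,(H+KH^{2/(2+\alpha)})$.
\end{enumerate}
\end{corollary}

For example, take $\alpha=1$, $K=1/\Delta$ and a fixed $\delta$. Ignoring logarithms, \eqref{eq:claim} predicts $\Delta^{-2}$ pulls and uniform sampling guarantees $\Delta^{-3}$. The optimal cost is $\Delta^{-7/3}$.

\begin{thebibliography}{99}\small

\bibitem[Aronow et~al.(2026)]{aronow}
P.~M. Aronow, N.~Kallus, and P.~Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

\bibitem[arXiv:2612.25988(2026)]{winner}
Best arm identification via winner probability. arXiv:2612.25988, 2026.

\bibitem[Ben-David and Blais(2020)]{bendavid}
S.~Ben-David and E.~Blais. A tight composition theorem for the randomized query complexity of partial functions. In \emph{FOCS}, 2020.

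\bibitem[Davies and Kovac(2001)]{davies}
P.~L. Davies and A.~Kovac. Local extremes, runs, strings and multiresolution. \emph{Annals of Statistics}, 29, 2001.

\bibitem[Even-Dar et~al.(2006)]{evendar}
E.~Even-Dar, S.~Mannor, and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 7, 2006.

\bibitem[Falahatgar et~al.(2017)]{falahatgar}
M.~Falahatgar, A.~Orlitsky, V.~Pichapati, and A.~T. Suresh. Maximum selection and ranking under noisy comparisons. In \emph{ICML}, 2017.

\bibitem[Giles(2008)]{giles}
M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56, 2008.

\bibitem[Giles and Goda(2019)]{goda}
M.~B. Giles and T.~Goda. Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI. \emph{Statistics and Computing}, 29, 2019.

\bibitem[Giles and Haji-Ali(2019)]{haji}
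M.~B. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. \emph{SIAM/ASA Journal on Uncertainty Quantification}, 7, 2019.

\bibitem[Karnin(2016)]{karnin16}
Z.~Karnin. Verification based solution for structured MAB problems. In \emph{NeurIPS}, 2016.

\bibitem[Karnin et~al.(2013)]{karnin13}
Z.~Karnin, T.~Koren, and O.~Somekh. Almost optimal exploration in multi-armed bandits. In \emph{ICML}, 2013.

\bibitem[Kaufmann et~al.(2016)]{kaufmann}
E.~Kaufmann, O.~Capp\'e, and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 17, 2016.

\bibitem[Massart(1990)]{massart}
P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18, 1990.

\bibitem[Perchet and Rigollet(2013)]{perchet}
V.~Perchet and P.~Rigollet. The multi-armed bandit problem with covariates. \emph{Annals of Statistics}, 41, 2013.

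\bibitem[Sim and Kim(2026)]{sim}
J.~Sim and W.~Kim. Dominant arm identification with mixing and recycling observed samples. arXiv:2608.01545, 2026.

\bibitem[Yao et~al.(2026)]{yao}
J.~Yao, J.~Zhao, and X.~Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

\end{thebibliography}

\appendix

\section{Missing Proofs}

\subsection{Proofs of the Lower Bounds}

\subsubsection{A Hard Instance Family}

Fix positive integers $J,q,b$, and put $n=Jq$. Assume $nb+J+2\le K$. Let
\[
d=\frac1{20(n+1)},\qquad t_j=\frac1{20}+jd\quad(0\le j\le n+1),\qquad 0<\beta\le\frac d2,\qquad z\in[0,1].
\]
Thus $t_0=1/20$ and $t_{n+1}=1/10$. Let $U_y$ be the uniform law on $I_y=(y,y+\frac12)$. There are four kinds of arms.
\begin{itemize}
\item One \emph{reference arm} has law $t_0U_{-1}+d\sum_{j=0}^{n}U_{j+1/2}+\frac9{10}U_{n+3/2}$.
\item For $j\in[n]$, \emph{block} $j$ consists of $b$ arms with laws $pU_{-1}+(1-p)U_{j+1/2}$. An \emph{unmarked} arm has $p=t_j+\beta$, and a \emph{marked} arm has $p=t_j-\beta$. The number of marked arms in block $j$ is $A_j\in\{0,1\}$.
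\item The \emph{contenders} $a=1,\dots,J+1$ have laws $\frac18U_{-1}+\frac18Q_a+\frac34U_{n+2}$, with $Q_a$ defined below.
\item All remaining arms have law $U_{-1}$.
\end{itemize}
For $t\in[t_0,t_{n+1}]$, let $W_t=(1-w)U_0+wU_{n+1}$, where $w$ solves $(1-w)t_0+wt_{n+1}=t$. Split $[n]$ into groups $\Gamma_2,\dots,\Gamma_{J+1}$ of size $q$. Let $\bar t_a$ and $\bar A_a$ be the averages of $t_j$ and $A_j$ over $\Gamma_a$. Set
\[
Q_1=W_{3/40-\beta z/2},\qquad
Q_a=\frac1{2q}\sum_{j\in\Gamma_a}U_j+\frac12W_{3/20-\bar t_a}\quad(a\ge2).
\]
Only the laws of the block arms depend on the marking.

\begin{lemma}\label{lem:family}
For every marking, the following hold.
\begin{enumerate}
\item[(i)] $D_1-D_a=\beta(\bar A_a-z)/16$ for $2\le a\le J+1$.
\item[(ii)] The score of each contender exceeds that of each other kind of arm by more than $1/5$.
\item[(iii)] The difference of two contender laws is carried by $I_0\cup I_1\cup\dots\cup I_{n+1}$. On this set, $\chi_u\le2+b\,\II(u\ge\beta)+120Ku$ for all $u>0$.
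\item[(iv)] In each block, $\KL(\text{unmarked law},\text{marked law})\le85\beta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $A_0=A_{n+1}=0$, and let $x\in I_j$ for an integer $0\le j\le n+1$. The reference CDF at $x$ is $t_j$. An arm in block $j$ has CDF $t_j\pm\beta$. An arm in block $i>j$ has CDF at least $t_j+(i-j)d/2$. Every other arm has CDF at least $1/8\ge t_j+1/40$. So $G=t_j-\beta A_j$ on $I_j$. It follows that $\int G\,dW_t=t$, and $\int G\,dQ_a=3/40-\beta\bar A_a/2$ for $a\ge2$. This proves (i).

The same values prove (iii). The reference arm and a marked arm of block $j$ contribute at most $2$ to $\chi_u(x)$. The unmarked arms of block $j$ contribute at most $b\,\II(u\ge\beta)$. Later blocks contribute at most $2ub/d\le80Ku$. The other arms contribute at most $K\,\II(u\ge1/40)\le40Ku$.

An arm that is not a contender has all its mass below $n+2$, where $G\le1/4$. On $I_{n+2}$ the envelope rises linearly from $1/4$ to $1$, so a contender scores at least $\frac34\cdot\frac58=\frac{15}{32}$. This proves (ii). Part (iv) follows from Lemma~\ref{lem:change}(iii), because $t_j-\beta\in[1/20,1/10]$.
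\end{proof}

\begin{lemma}[One Block]\label{lem:one}
Let $J=q=1$ and $z=1/2$, with no arm marked. Then arm $2$ is dominant, arm $1$ has gap $\beta/32$, and every $\delta$-correct algorithm needs $cbL/\beta^2$ pulls.
\end{lemma}

\begin{proof}
The gap is given by Lemma~\ref{lem:family}. Suppose that $E=\{\tau\le T,\hat a=2\}$ has probability at least $3/4$, and truncate the algorithm after $T$ pulls. Marking any one block arm makes arm $1$ dominant, and then $E$ has probability at most $\delta$. By Lemma~\ref{lem:change}, that arm receives at least $L/(170\beta^2)$ pulls in expectation on the unmarked instance. Summing over the block gives $T\ge bL/(170\beta^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Apply Lemma~\ref{lem:one} with $b=K-3$ and $\beta=32\Delta\le1/80$.
\end{proof}

\subsubsection{Counting Marked Blocks}

With many blocks, the algorithm must estimate the fraction of blocks that contain a mark. We show that learning about a block requires searching it.

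\begin{lemma}[Many Blocks]\label{lem:many}
Let $0<\zeta\le1/4$, $q\zeta^2\ge16\log(100J)$ and $z=(1-\zeta)/2$. Call a marking \emph{regular} if $\bar A_a\ge1/2-\zeta/4$ for all $a\ge2$. Under a regular marking, arm $1$ is dominant and the other contenders have gaps at least $\beta\zeta/64$. Every $\delta$-correct algorithm needs
\[
\frac{cJb}{\beta^2}\min\Big\{\frac L{\zeta^2},\,q\Big\}
\]
pulls under some regular marking.
\end{lemma}

\begin{proof}
The gap bound follows from Lemma~\ref{lem:family}. Suppose that $E=\{\tau\le T,\hat a=1\}$ has probability at least $3/4$ under every regular marking. Truncate the algorithm after $T$ pulls.

\emph{Step 1. Two priors.} Choose the $A_j$ independently with mean $1/2$, and place each mark uniformly and independently in its block. Let $\QQ$ be the resulting law of the transcript. Define $\QQ_a$ in the same way, except that $A_j$ has mean $1/2-\zeta$ for $j\in\Gamma_a$.

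Put $y=e^{-q\zeta^2/16}/100$, so that $Je^{-q\zeta^2/8}\le y$. By Hoeffding's inequality, the first prior gives a regular marking with probability at least $1-y$. Under the second prior, with probability at least $1-y$ we have $\bar A_a<z$ and $\bar A_{a'}\ge1/2-\zeta/4$ for all other groups. In that case $a$ is the unique dominant arm. Hence $\QQ(E)\ge0.7$ and $\QQ_a(E)\le\delta+y\le0.02$. Lemma~\ref{lem:change}(ii) gives
\begin{equation}\label{eq:kllow}
\KL(\QQ,\QQ_a)\ge c\min\{L,q\zeta^2\}.
\end{equation}

\emph{Step 2. The likelihood ratio.} For a block arm $k$, let $\psi_k$ be the likelihood ratio of its observed rewards, marked against unmarked. Let $\Psi_j$ be the average of $\psi_k$ over block $j$. Relative to the instance with no marks, $\QQ$ has density $\prod_j(1+\Psi_j)/2$. For $\QQ_a$, the factors with $j\in\Gamma_a$ become $(\frac12+\zeta)+(\frac12-\zeta)\Psi_j$. Therefore
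\[
\frac{d\QQ_a}{d\QQ}=\prod_{j\in\Gamma_a}(1-2\zeta X_j),\qquad X_j=\frac{\Psi_j-1}{\Psi_j+1}.
\]
Fix $j$, and let $\QQ^0$ and $\QQ^1$ be the transcript laws under the first prior given $A_j=0$ and $A_j=1$. Then $d\QQ^1/d\QQ^0=\Psi_j$ and $\QQ=(\QQ^0+\QQ^1)/2$. Write $\EE^0$ for expectation under $\QQ^0$. We obtain $\EE_\QQ X_j=\frac12\EE^0[\Psi_j-1]=0$ and
\[
\EE_\QQ X_j^2=\frac12\,\EE^0\frac{(\Psi_j-1)^2}{\Psi_j+1}
\le\EE^0\big(\sqrt{\Psi_j}-1\big)^2
=2\,\EE^0\big[1-\sqrt{\Psi_j}\big]\le-\EE^0\log\Psi_j .
\]

\emph{Step 3. The cost of searching a block.} Let $N^{(j)}$ count the pulls in block $j$. By concavity of the logarithm, Lemma~\ref{lem:change}(i) and Lemma~\ref{lem:family}(iv),
\[
-\EE^0\log\Psi_j\le-\frac1b\sum_{k\text{ in block }j}\EE^0\log\psi_k
\le\frac{85\beta^2}b\,\EE^0N^{(j)}\le\frac{170\beta^2}b\,\EE_\QQ N^{(j)} .
\]
Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$,
\[
\KL(\QQ,\QQ_a)\le4\zeta^2\sum_{j\in\Gamma_a}\EE_\QQ X_j^2\le\frac{680\zeta^2\beta^2}b\sum_{j\in\Gamma_a}\EE_\QQ N^{(j)} .
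\]
Combine this with \eqref{eq:kllow}, sum over the $J$ disjoint groups, and use $\sum_jN^{(j)}\le T$.
\end{proof}

We now choose the parameters of the family. Recall that $c_0=1/51200$. An instance has \emph{type} $(J,\kappa_0,\epsilon,M)$ if at most $J$ suboptimal arms have gap below $1/5$, and each of these \emph{close} arms satisfies
\begin{equation}\label{eq:type}
\Delta_a\ge c_0/\kappa_0,\qquad
\chi_u\le2+M\,\II(u\ge\epsilon/200)+120Ku\quad\text{for all }u>0,\ |\mu_a|\text{-a.e.}
\end{equation}

\begin{lemma}\label{lem:type}
Let $K\ge8$, $J\ge1$, $\kappa_0\ge1$, $1/\kappa_0\le\epsilon\le1$ and $\max\{1,K\epsilon/2\}\le M\le K$. Every $\delta$-correct algorithm needs
\[
c\max\Big\{\frac{LM}{\epsilon^2},\ \frac1{\log K}\min\Big\{LJM\kappa_0^2,\frac K{\epsilon^2}\Big\}\Big\}
\]
pulls on some instance of type $(J,\kappa_0,\epsilon,M)$. The label of the dominant arm, and a set of $J$ other labels containing the close arms, may be prescribed.
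\end{lemma}

\begin{proof}
Put $\beta=\epsilon/200$, $b=\lceil M/8\rceil\le\min\{M,K/4\}$ and $n_0=\lfloor K/(4b)\rfloor$. Then $K/8\le n_0b\le K/4$ and $n_0+1\le5/\epsilon$. Any number $n\le n_0$ of blocks therefore satisfies the constraints of the construction. The bound on $\chi_u$ in \eqref{eq:type} is Lemma~\ref{lem:family}(iii). Labels can be prescribed because permuting the arms preserves $\delta$-correctness.

Lemma~\ref{lem:one} gives the first term, with gap $\epsilon/6400\ge c_0/\kappa_0$. Let $q_0=\lceil256\log(100K)\rceil$. If $n_0<q_0$, then $M\ge b\ge K/(8q_0)$, and the first term implies the second. Otherwise apply Lemma~\ref{lem:many} with $J'$ groups, where
\[
J'=\min\{J,\lfloor n_0/q_0\rfloor\},\qquad q=\lfloor n_0/J'\rfloor\ge q_0,\qquad
\zeta=\frac14\max\Big\{\frac1{\kappa_0\epsilon},\sqrt{\frac{q_0}q}\Big\}.
\]
Its hypotheses hold, and $\beta\zeta/64\ge c_0/\kappa_0$. It gives the lower bound
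\[
c\min\Big\{LJ'b\kappa_0^2,\ \frac{J'qb}{q_0\epsilon^2}\Big\}.
\]
The second entry is large enough because $J'qb\ge K/16$. The first is large enough if $J'=J$. If $J'<J$, then $J'b\ge K/(16q_0)$, and $L\kappa_0^2\ge\epsilon^{-2}$ finishes the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

It suffices to prove the two terms separately.

\emph{Step 1. The gap term.} We use the family of \citet{sim}. For the laws $(1-p_a)\mathrm{Unif}[0,1]+p_a\mathrm{Unif}[1,2]$, the envelope is the CDF with the largest parameter. Integration gives the scores $(1-\max_kp_k+p_a)/2$. Take $p_\star=3/4$ and $p_a=3/4-\Delta_a/2$. Then $\Delta_a'=\Delta_a/4$, $\kappa_a'=2$ and $V_a'\le4K\le8V_a$, so this instance is in $\mathcal C(\nu)$. Raising $p_a$ to $3/4+\Delta_a/8$ makes $a$ dominant, at divergence at most $4\Delta_a^2$. The argument of Lemma~\ref{lem:one} shows that $cHL$ pulls are needed.

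\emph{Step 2. Selecting a scale.} Put $\epsilon_0=(2K/\Env)^{1/2}$, which is at most $1$ by Lemma~\ref{lem:basic}(iv). The definition of $\Env$ gives
\[
L\sum_{a:\ L\kappa_a^2>\epsilon_0^{-2}}V_a(\epsilon_0)\ge\Env/2 .
\]
Sort the arms in this sum by the integer parts of $\log_2\kappa_a$ and $\log_2M_a(\epsilon_0\vee\kappa_a^{-1})$. There are at most $C\Lambda^2$ classes. Let $\mathcal B$ be the class with the largest contribution, and put
\[
J=|\mathcal B|,\qquad\kappa_0=\min_{a\in\mathcal B}\kappa_a,\qquad
\epsilon=\epsilon_0\vee\kappa_0^{-1},\qquad M=\min_{a\in\mathcal B}M_a(\epsilon).
\]
Each $a\in\mathcal B$ has $V_a(\epsilon_0)\le8\kappa_0^2M$. Hence
\begin{equation}\label{eq:bucket}
LJM\kappa_0^2\ge c\,\Env/\Lambda^2,\qquad 2KL\kappa_0^2>\Env .
\end{equation}
By Lemma~\ref{lem:basic}(ii), Lemma~\ref{lem:type} applies. Let $\nu'$ be the instance it provides, with dominant arm $\star$ and close arms in $\mathcal B$.

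\emph{Step 3. Membership in $\mathcal C(\nu)$.} An arm that is not close has $\Delta_a'\ge1/5$, $\kappa_a'\le5$ and $V_a'\le25K\le50V_a$. A close arm has $\Delta_a'\ge c_0/\kappa_a\ge c_0\Delta_a$ and $\kappa_a'\le\kappa_a/c_0$. To bound its function $V_a'$, use the identity
\begin{equation}\label{eq:soft}
m_u(x)=\int_0^\infty\frac u{(u+t)^2}\,\chi_t(x)\,dt .
\end{equation}
Insert \eqref{eq:type} for $t\le1$ and $\chi_t\le K$ for $t>1$. This gives
\[
M_a'(u)\le2+200M\min\{1,u/\epsilon\}+CKu\log(e/u).
\]
We have $Ku\log(e/u)\le(1+Ku)\log(eK)$. Since $M\le M_a(\epsilon)$, Lemma~\ref{lem:basic}(ii) gives $M\min\{1,u/\epsilon\}\le M_a(u)$ and $1+Ku\le3M_a(u)$. So $M_a'\le C\log K\cdot M_a$. Lemma~\ref{lem:basic}(iii) now gives $V_a'\le C\log K\cdot V_a$.

\emph{Step 4. The size of the bound.} If $\epsilon=\epsilon_0$, then $K/\epsilon^2=\Env/2$. If $\epsilon=1/\kappa_0$, then $K/\epsilon^2>\Env/(2L)$. By \eqref{eq:bucket}, the second term of Lemma~\ref{lem:type} is at least $c\,\Env/\Lambda^3$ in the first case and $c\,\Env/(L\Lambda^3)$ in the second.

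It remains to replace $L$ by $h$ when $\epsilon=1/\kappa_0$. If $\kappa_0^2>h$, then $J\le h$, and the first term of Lemma~\ref{lem:type} is $cLM\kappa_0^2\ge c\,\Env/(h\Lambda^2)$. If $\kappa_0^2\le h$, then $HL\ge KL/2>\Env/(4h)$, and Step 1 suffices. \qed

\subsection{An Error Bound for the Corrected Estimator}\label{app:est}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
\emph{Step 1. Probes.} For the analysis, continue each probe for all $\ell$ steps. Call it \emph{successful} if $|f_{k,i}-F_k(x)|\le u_i$ for all $i\le\ell$ and $k\in S_i$. By Hoeffding's inequality, it fails with probability at most $s^{-2}$.

In a successful probe, an arm with $g_k(x)=0$ is never removed, so $|Y_i-G(x)|\le u_i$. Every $k\in S_i$ has $g_k(x)\le8u_i$. This is trivial for $i=1$, and for $i>1$ it follows from $F_k(x)\le Y_{i-1}+3u_{i-1}\le G(x)+4u_{i-1}$. Thus arm $k$ is pulled in a step $i'\le i$ only if $u_{i'}\ge(g_k(x)+u_i)/9$. Summing a geometric series, the expected cost of the first $i$ steps is at most
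\begin{equation}\label{eq:probe}
C\log(Ks)\sum_k\big(g_k(x)+u_i\big)^{-2}.
\end{equation}
This includes failed probes, which add at most $s^{-2}\cdot CKs^2\log(Ks)$, because each term of the sum is at least $1/4$.

\emph{Step 2. Bias.} In a successful probe, $|Z_i-G(x)|\le3u_i$ for $0\le i\le\ell$. No increment is clipped, and the increments sum to $Z_\ell-\hG(x)$, which is within $3/s$ of $G(x)-\hG(x)$. In a failed probe, the sum of the clipped increments is within $10$ of this target. Hence
\begin{equation}\label{eq:bias}
\Big|s\eta\sum_i\EE\xi_i-\int(G-\hG)\,d\sigma\Big|\le\|\sigma\|_1\Big(\frac3s+\frac{10}{s^2}\Big)\le8\eta .
\end{equation}

\emph{Step 3. Concentration.} Since $\theta\le u_i$, we have $|\lambda_i\xi_i|\le1/2$ at every level. Let $\bar\xi_i=N_i^{-1}\sum_t(\xi_{i,t}-\lambda_i\xi_{i,t}^2)$. By Lemma~\ref{lem:exp}, each of the inequalities
\[
\bar\xi_i\le\EE\xi_i+\theta,\qquad \bar\xi_i\ge\EE\xi_i-3\lambda_i\EE\xi_i^2-\theta
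\]
fails with probability at most $\gamma'/\ell$. The first inequalities, \eqref{eq:bias} and $s\ell\theta=1$ prove (i).

For (ii), a level with $u_i\le v$ has $\lambda_i\EE\xi_i^2\le\theta$. Suppose that $u_i>v$, the pilot is accurate and the probe succeeds. Then $|\hG(x)-Y_{i'}|\le\epsilon_n+u_{i'}\le2u_{i'}$ for all $1\le i'\le i$, so $Z_i=Z_{i-1}=\hG(x)$. Such a level therefore has $\lambda_i\EE\xi_i^2\le4.5u_i/s^2$. In total, $\sum_i\lambda_i\EE\xi_i^2\le3.25/s$. The second inequalities and \eqref{eq:bias} give $\hI\ge\int G\,d\sigma-(8+9.75+1)\eta$.

\emph{Step 4. Cost.} We have $N_i\le2\log(\ell/\gamma')/(\lambda_i\theta)$. If $u_i>v$, then $\theta\le v$ gives
\[
\frac1{\lambda_i\theta}\sum_k\frac1{(g_k+u_i)^2}\le\frac{18}\theta\sum_k\frac1{g_k+v}\le\frac{18\,m_v}{\theta^2}.
\]
If $u_i\le v$, then
\[
\frac1{\lambda_i\theta}\sum_k\frac1{(g_k+u_i)^2}=\frac{81}{\theta^2}\sum_k\frac{u_i^2}{(g_k+u_i)^2}\le\frac{81\,m_v}{\theta^2}.
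\]
Multiply \eqref{eq:probe} by $N_i$, integrate against $|\sigma|/(s\eta)$, and sum over the $\ell$ levels to obtain (iii).
\end{proof}

\subsection{Guarantees for Duels}\label{app:duel}

\begin{proof}[Proof of Theorem~\ref{thm:duel}]
Let $\mu=P_b-P_a$. Call round $r$ \emph{good} if $\|\widehat\mu-\mu\|_\KS\le\eta$. By Lemma~\ref{lem:dkw}, this has probability at least $1-\gamma_r$, independently of earlier rounds. In a good round, Lemma~\ref{lem:basic}(i) shows that every admissible $\sigma$ satisfies
\begin{equation}\label{eq:adm}
\Big|\int G\,d\sigma-(D_b-D_a)\Big|\le2\eta .
\end{equation}
A safe pilot also gives $|\int(\hG-G)\,d\sigma|\le\rho\|\sigma\|_1$.

\emph{Part (i).} In a good round the first test cannot certify. By \eqref{eq:adm} and Theorem~\ref{thm:est}(i), the second test certifies with probability at most $\gamma_r$. The total error probability is at most $2\sum_r\gamma_r\le\gamma'$.

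\emph{A feasible measure.} Let $z_0<z_1<\dots<z_p$ be the grid, and put $z_{p+1}=\infty$. Define the cells $O_0=(-\infty,z_1)$ and $O_i=[z_i,z_{i+1})$ for $i\ge1$. Let $\sigma^\circ$ put mass $\mu(O_i)$ at $z_i$. For $z_i\le x<z_{i+1}$,
\[
(\sigma^\circ-\widehat\mu)((-\infty,x])=(\mu-\widehat\mu)((-\infty,z_{i+1})),
\]
and the left side is zero for $x<z_0$. So $\sigma^\circ$ is admissible in a good round. Each $\widehat m_u$ is constant on each cell. Consequently,
\begin{equation}\label{eq:feas}
\|\sigma^\circ\|_1\le\|\mu\|_1,\qquad\int\widehat m_u\,d|\sigma^\circ|\le\int\widehat m_u\,d|\mu| .
\end{equation}
From now on $b=\star$. Let $r_a$ be the first round with $\eta<\Delta_a/32$. Then $r_a\le C\log(e/\Delta_a)$, and $\eta\ge\Delta_a/64$ in every round $r\le r_a$.

\emph{Part (ii).} In a good round, $\rho\|\sigma\|_1\le2\rho\kappa_a\Delta_a\le\Delta_a/4$. The first statistic is then at least $\Delta_a/2-2\eta$, which exceeds $2\eta$ for $r\ge r_a$. So round $r_a+i$ is reached with probability at most $16^{-i}$. Round $r$ uses at most $C4^r\log(r/\gamma')$ pulls. Summing over rounds proves the claim.

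\emph{Part (iii).} Let $E_a$ be the event that every round $r\le r_a$ that is played is good, and that the bound of Theorem~\ref{thm:est}(ii) holds if the estimator is computed in round $r_a$. Its complement has probability at most $2\sum_r\gamma_r\le\gamma'$.

On $E_a$ the duel certifies by round $r_a$. Indeed, if $\rho\|\sigma\|_1\le\eta$ in that round, the first statistic is at least $\Delta_a-4\eta>2\eta$. Otherwise, either the first test certifies or $\hI\ge\Delta_a-21\eta>11\eta$.

Forming $\widehat\mu$ in the rounds $r\le r_a$ takes at most $C\Delta_a^{-2}\log(\Lambda/\gamma')$ pulls. Now consider the second test in a good round $r\le r_a$. We have $\|\sigma\|_1\le\|\mu_a\|_1\le128\kappa_a\eta$, so the test is skipped if $128\rho\kappa_a\le1$.

If the test is run, let $s^\circ$ be the least power of two that is at least $\max\{2,\|\mu_a\|_1/\eta\}$. Then $s^\circ\le\min\{2^{r+1},256\kappa_a\}$, and $(s^\circ,\sigma^\circ)$ is feasible. Put $v^\circ=\epsilon_n\vee1/s^\circ$. By \eqref{eq:mhat}, minimality, \eqref{eq:feas} and Lemma~\ref{lem:basic}(iii),
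\[
\frac s\eta\int m_v\,d|\sigma'|
\le\frac{3s^\circ}\eta\int\widehat m_{v^\circ}\,d|\sigma^\circ|
\le\frac{9s^\circ}\eta\int m_{v^\circ}\,d|\mu_a|
\le9(s^\circ)^2M_a(v^\circ)\le CV_a(\epsilon_n).
\]
Whether the round is good is determined before its probes are drawn. Also $\log(Ks)\le C\Lambda$. By Theorem~\ref{thm:est}(iii), the probes of a good round use at most $C\Lambda^4\log(\Lambda/\gamma')V_a(\epsilon_n)$ pulls in expectation. There are at most $C\Lambda$ rounds to sum over.
\end{proof}

\subsection{Sample Complexity Upper Bound}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1. Correctness.} A stage returns $b\ne\star$ only if a verification duel $(b,\star)$ certifies. That duel uses pulls made after $b$ was chosen. By Theorem~\ref{thm:duel}(i), and allowing for an unsafe pilot, stage $j$ errs with probability at most $3\delta/(8j^2)$. These probabilities sum to less than $\delta$. Termination will follow from $\EE\tau<\infty$.

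Stage $j$ uses at most $5K2^j$ pulls. If each stage $j\ge j_0$ stops with probability at least $3/4$, then $\EE\tau\le CK2^{j_0}$. It therefore suffices to prove this stopping probability whenever $B\ge C\min\{T_1,T_2\}$.

\emph{Step 2. The bound $T_1$.} Suppose that
\begin{equation}\label{eq:cond}
n\ge32\kappa^2\log\frac{2K}\gamma,\qquad B\ge C\sum_{a\ne\star}\Delta_a^{-2}\log\frac{\log(e/\Delta_a)}\gamma .
\end{equation}
Then $8\rho\kappa\le1$. With a safe pilot, $\int\hG\,d\mu_a\ge\Delta_a-2\rho\kappa_a\Delta_a\ge\frac34\Delta_a$ for every $a\ne\star$. By Lemma~\ref{lem:kks}, line 3 outputs $\star$ with probability at least $49/50$. By Theorem~\ref{thm:duel}(ii) and Markov's inequality, line 4 then returns it with probability at least $9/10$. So the stage stops with probability at least $3/4$.

We check that $B\ge CT_1$ implies \eqref{eq:cond}. Let $w=\max\{\kappa^2,H/K\}$. Since $\gamma=\delta/(8j^2)$, it is enough that $B\ge C(T_1+Kw\log(1+j))$. We claim that $Kw\log(2+\log_2w)\le CT_1$. This is immediate if $w=\kappa^2$. If $w=H/K$, it holds because the arms with $\Delta_a^{-2}\ge w/2$ contribute at least half of $H$. For $n=2^j\ge w$ we have $1+j\le(1+\log_2w)(1+\log_2(n/w))$, so
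\[
Kw\log(1+j)\le CT_1+B\cdot\frac{\log(1+\log_2(n/w))}{n/w}.
\]
When $B/T_1$ is a large enough constant, so is $n/w$, and the right side is as small a fraction of $B$ as required.

\emph{Step 3. The bound $T_2$.} We need only consider stages not covered by Step 2. In these stages $B\le CT_1\le CK\Delta_{\min}^{-2}(L+\Lambda)$. Hence $j\le C(L+\Lambda)$ and $\log(K\Lambda/\gamma)\le CL\Lambda$.

Choose $\epsilon$ at which the expression defining $\Env$ is at most $2\Env$. Suppose that $B\ge CT_2$ with $C$ large. Then $n\ge C\Lambda\epsilon^{-2}$, so $\epsilon_n\le\epsilon$ and $128\rho\le\epsilon\sqrt L$. Thus $128\rho\kappa_a>1$ implies $L\kappa_a^2>\epsilon^{-2}$. The costs in Theorem~\ref{thm:duel}(iii), at level $\gamma/K$, therefore satisfy
\[
S:=\sum_{a\ne\star}c_a\le C(\Lambda HL+\Lambda^6\Env).
\]
Since $R\le C\Lambda$, we may assume $B\ge100R^2S$.

Condition on an accurate pilot. Consider a tournament round with $q$ arms, among them $\star$. Each other arm is the opponent of $\star$ with probability at most $1/(q-1)$. If $\star$ is second in its pair, it is removed with probability at most $\gamma/K$. If it is first and its opponent is $a$, Markov's inequality bounds that probability by $\gamma/K+c_aqR/B$. So the round removes $\star$ with probability at most $\gamma/K+2RS/B$.

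There are $R\le K$ rounds, so $\star$ loses the tournament with probability at most $\gamma+1/50$. If it wins, line 10 fails with probability at most $\gamma+S/B\le\gamma+1/100$. The pilot is inaccurate with probability at most $1/50$. These probabilities sum to less than $1/4$.
\end{proof}

\subsection{Rates under a Margin Condition}

\begin{proof}[Proof of Corollary~\ref{cor:margin}]
Suppose that arm $a$ has margin $\alpha$. By \eqref{eq:soft} and $u^{1-\alpha}t^\alpha\le u+t$,
\begin{equation}\label{eq:margin}
M_a(u)\le C(1+Ku^\alpha)\log(e/u).
\end{equation}

\emph{Upper bound in (i).} Take $\epsilon=\min\{(\Delta^2/L)^{1/(2+\alpha)},1/(5\sqrt L)\}$ in Definition~\ref{def:env}. Arms with gap at least $1/5$ have $\kappa_a\le5$ and are absent from the sum. By Lemma~\ref{lem:basic}(iii), the remaining arm has $V_a(\epsilon)\le\Delta^{-2}M_a(\epsilon\vee\Delta)$. So \eqref{eq:margin} bounds $\Env$ by $C\log(K/\Delta)$ times the stated rate. Since $H\le\Delta^{-2}+25K$, Theorem~\ref{thm:main} gives the claim.

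\emph{Lower bound in (i).} Use Lemma~\ref{lem:type} with $J=1$, $\kappa_0=c_0/\Delta$ and $M=\max\{1,K\epsilon^\alpha\}$. By \eqref{eq:type}, the close arm has gap at least $\Delta$ and $\chi_u\le3+320Ku^\alpha$, so the instance is in the class. The choice $\epsilon=1/\kappa_0$ gives $cL\max\{\kappa_0^2,K\kappa_0^{2-\alpha}\}$, which covers the first and third terms.

Now let $\epsilon=(L\kappa_0^2)^{-1/(2+\alpha)}$, so that $K/\epsilon^2=KL\kappa_0^2\epsilon^\alpha$. If $\epsilon\ge1/\kappa_0$, Lemma~\ref{lem:type} gives $cK/(\epsilon^2\log K)$, which covers the second term. Otherwise $K/\epsilon^2\le KL\kappa_0^{2-\alpha}$, which is already covered.

\emph{Part (ii).} Put $u=H^{-1/(2+\alpha)}$ and $\epsilon=u/\sqrt L$. Each arm in the sum defining $\Env$ has $1/\kappa_a<u$, so $V_a(\epsilon)\le\Delta_a^{-2}M_a(u)$. By \eqref{eq:margin}, $\Env\le C\Lambda L(H+KH^{2/(2+\alpha)})$. Apply Theorem~\ref{thm:main}.
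\end{proof}

\section{Technical Lemmas}

\begin{lemma}[Dvoretzky--Kiefer--Wolfowitz Inequality; \citealp{massart}]\label{lem:dkw}
The empirical CDF $\widehat F$ of $n$ independent draws from any CDF $F$ satisfies $\PP(\|\widehat F-F\|_\infty>t)\le2e^{-2nt^2}$ for all $t>0$.
\end{lemma}

\begin{lemma}[Exponential-Gap Elimination; \citealp{karnin13}]\label{lem:kks}
There is an algorithm with the following property. Suppose that the rewards lie in $[0,1]$, the largest mean is attained by a unique arm, and the other means fall short by $d_a>0$. With probability at least $49/50$, the algorithm outputs the best arm within $C\sum_ad_a^{-2}\log(50\log(e/d_a))$ pulls.
\end{lemma}

\begin{lemma}[Change of Measure; see \citealp{kaufmann}]\label{lem:change}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose that an algorithm makes a bounded number of pulls, $N_k$ of them on arm $k$, and that $\KL(P_k,P_k')<\infty$. Under $\nu$, the log-likelihood ratio of the rewards of arm $k$, for $P_k$ against $P_k'$, has expectation $\EE_\nu[N_k]\,\KL(P_k,P_k')$. If only arm $k$ is changed, this is the divergence between the two transcript laws.
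\item[(ii)] If $\QQ(E)\ge0.7$ and $\QQ'(E)\le y\le0.02$, then $\KL(\QQ,\QQ')\ge\frac12\log(1/y)$.
\item[(iii)] Two mixtures of the same two mutually singular laws, with weights $p$ and $p'$, have divergence at most $(p-p')^2/(p'(1-p'))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is Wald's identity. For (ii), data processing gives $\KL(\QQ,\QQ')\ge0.7\log(1/y)-\log2$, and $0.2\log50>\log2$. Part (iii) is the bound $\KL\le\chi^2$ for Bernoulli laws.
\end{proof}

\begin{lemma}[A Standard Second-Order Chernoff Bound]\label{lem:exp}
Let $\xi_1,\dots,\xi_N$ be independent copies of $\xi$, and let $\lambda>0$ satisfy $|\lambda\xi|\le1/2$. Put $\bar\xi=N^{-1}\sum_t(\xi_t-\lambda\xi_t^2)$. For $\theta>0$, each of the events $\{\bar\xi>\EE\xi+\theta\}$ and $\{\bar\xi<\EE\xi-3\lambda\EE\xi^2-\theta\}$ has probability at most $e^{-N\lambda\theta}$.
\end{lemma}

\begin{proof}
For $|y|\le1/2$, we have $e^{y-y^2}\le1+y$ and $e^{-y+y^2}\le1-y+3y^2$. The second inequality follows from $e^t\le1+t+\frac34t^2$ for $t\le1$. Put $y=\lambda\xi$, take expectations, and use $1+x\le e^x$ and Markov's inequality.
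\end{proof}

\section{Limitations}

\begin{enumerate}
\item The powers of $\Lambda$ are not optimized. When $\delta$ is very small and many arms are ill-conditioned, our bounds also differ by the factor $\min\{L,h\}$. Sharing probes between duels may narrow this gap.
\item Theorem~\ref{thm:lower} is a minimax statement over instances with comparable parameters. A particular instance can be easier, for example when the relevant CDF values are near $0$ or $1$ and can be estimated with small variance.
\item We report no experiments. The constants were chosen to keep the proofs short, and each duel solves linear programs whose size grows with the number of observed rewards.
\end{enumerate}

\end{document}
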